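# Efficient Distributed Inference for Spatial Extremes with Any Number of Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-stable processes on large domains can be fitted by splitting the sites into $K$ blocks and integrating censored pairwise likelihoods across blocks. The meta-estimator of Hector and Reich is asymptotically normal for fixed $K$. It uses suboptimal weights, and it is undefined once the block scores outnumber the $n$ replicates. We construct an estimator for the Brown–Resnick model that also uses two rounds of communication and is asymptotically normal, with a consistent covariance estimator, uniformly over all $K$. It attains the variance of the optimally weighted generalized method of moments, even when $K$ is arbitrarily larger than $n$. With enriched local moments it attains, again uniformly in $K$, the semiparametric bound of the model that leaves dependence between blocks unspecified. All regularity properties are derived from the model. Negative shape parameters above $-1/2$ are allowed, and no block needs to identify the parameter on its own.

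## 1 Introduction

Environmental extremes are often recorded at many more sites than there are independent replicates. Since the full likelihood of a max-stable process is intractable, inference usually rests on pairwise likelihoods (Padoan et al., 2010), censored below a threshold (Huser and Davison, 2014). This paper gives a distributed procedure with (i) no restriction on the number of sites relative to the number of replicates, (ii) optimal use of the dependence between blocks, and (iii) assumptions that concern only the sites, the covariates and the parameter values.

Hector and Reich (2024) fit a censored pairwise likelihood in each of $K$ blocks and combine the fits through the generalized method of moments (GMM; Hansen, 1982). Their Theorem 3 gives asymptotic normality for fixed $K$. (We follow the numbering of arXiv:2204.14165.) Their weights are the diagonal blocks of the inverse sample covariance of the stacked scores, so they require $Kp\le n$ for a $p$-dimensional parameter and in general miss Hansen's bound. Their conditions also require a parameter-free support, which excludes negative shapes.

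Hector and Song (2020) let the number of blocks diverge, but also invert the sample covariance of the stacked scores. Hector et al. (2025) shrink the matrices to be inverted by a recursive partition, for Gaussian processes with a fixed partition. General GMM theory requires the number of moments to grow more slowly than $n$ (Donald et al., 2003; Chang et al., 2015) or, under $\ell_1$ regularization, limits its logarithm by a power of $n$ (Belloni et al., 2018). Davis et al. (2013) treat pairwise likelihood on growing space-time domains without optimal weighting. Efficient estimation with unspecified dependence between a fixed number of margins was studied by Bickel et al. (1991) and Medovikov et al. (2024). We know of no result that gives either efficiency bound for an unrestricted number of dependent blocks.

Our approach rests on a lower bound for the Brown–Resnick process: the variance of any sum of block functions is at least a fixed multiple of the sum of their variances. It follows that the optimal weight of each block is nearly determined by its neighbours. We combine this with three established devices: one-step estimation (van der Vaart, 1998, Section 5.7), sample splitting (Schick, 1986), and approximation of efficient scores by growing families of moments (Chamberlain, 1987).

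Section 2 sets out the model. Section 3 describes the estimator and states the main theorem, and Section 4 gives two extensions. Section 5 discusses limitations. Conditions and proofs are in the Appendix.

## 2 Problem Set-up

### 2.1 The Max-Stable Process

Let $W$ be a centred Gaussian field on $\mathbb R^2$ with
$$\operatorname{Var}\{W(s)-W(t)\}=2\gamma_{st},\qquad \gamma_{st}=(|s-t|/\phi)^\alpha,$$
and put $U=\exp(W-\operatorname{Var}W/2)$. The Brown–Resnick process is $X=\max_j\varrho_jU_j$, where the $\varrho_j$ form a Poisson process of intensity $r^{-2}dr$ on $(0,\infty)$ and the $U_j$ are independent copies of $U$. Its law depends on $W$ only through $\gamma$ (Kabluchko et al., 2009). The outcome has generalized extreme value margins:
$$Y(s)=\mu(s)+\sigma(s)\{X(s)^{\xi(s)}-1\}/\xi(s),$$
with the usual limit at $\xi(s)=0$.

### 2.2 Model and Existing Approaches

We observe $n$ independent replicates on a finite set $\mathcal D$, censored at given thresholds: $y_i(s)=\max\{Y_i(s),u(s)\}$. The functions $\mu$, $\log\sigma$ and $\xi$ are linear in site-specific covariates, with coefficients $\beta$. Section 4.2 treats covariates that vary with $i$. We estimate
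$$\theta=(\alpha,\ \alpha\log\phi,\ \beta^\top)^\top\in\mathbb R^p .$$

Hector and Reich maximize the pairwise likelihood in each block and take a matrix-weighted average of the $K$ maximizers. We retain their local likelihoods, but average estimating functions instead. These are exactly unbiased, whereas the bias of local estimators need not diminish as $K$ grows.

## 3 A Spatial Partitioning Approach

### 3.1 Partitioning the Spatial Domain

Partition $\mathcal D$ into blocks $\mathcal D_1,\dots,\mathcal D_K$ of sizes $d_k$. Write $y_{ik}$ for replicate $i$ on block $k$, dropping $i$ for a generic replicate. Fix a site $s_k\in\mathcal D_k$ and let $r_{kl}=|s_k-s_l|$.

A *design* consists of the sites, partition, covariates, thresholds and true value $\theta_0$. Conditions (C1)–(C3) in Appendix A.1 restrict the design through a constant $\epsilon$ and do not involve $K$ or $n$. The positive constants $C$ and $\kappa$ may change from line to line and depend only on $\epsilon$ and $p$, unless stated otherwise.

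**Theorem 1.** *Under (C1) and (C2), all square-integrable functions $g_k=g_k(y_k)$ satisfy*
$$\kappa\sum_k\operatorname{Var}g_k\le\operatorname{Var}\sum_kg_k\le C\sum_k\operatorname{Var}g_k,\qquad |\operatorname{Corr}(g_k,g_l)|\le Ce^{-\kappa r_{kl}^{\epsilon}}.$$
*If the $g_k$ are centred and bounded, then $E(\sum_kg_k)^4\le C(\sum_k\|g_k\|_\infty^2)^2$.*

### 3.2 Local Likelihood Specification

The law of $y_k$ depends on the local parameter
$$\eta_k=\big[(\log\gamma_{st})_{\{s,t\}\subset\mathcal D_k},\ \{\mu(s),\log\sigma(s),\xi(s)\}_{s\in\mathcal D_k}\big]=Z_k\theta .$$
The matrix $Z_k$ is known, because $\log\gamma_{st}=\alpha\log|s-t|-\alpha\log\phi$. Let $Z$ stack the $Z_k$.

For a generic block, let $f_\eta$ be the density of the censored vector, with a point mass at each threshold, and let $S=\nabla_\eta\log f_\eta$. Let $f_\eta^{st}$ be the bivariate censored densities. The *pairwise kernel* is
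$$\psi(y;\eta)=\nabla_\eta\sum_{\{s,t\}}\log f^{st}_\eta\{y(s),y(t)\}.$$
We set it and its derivatives to zero outside the support of $f_\eta$. Write $\psi_{ik}(\theta)=\psi(y_{ik};Z_k\theta)$, and let $\psi_i(\theta)$ stack these over $k$. The block score of Hector and Reich is $Z_k^\top\psi_{ik}(\theta)$, up to reparametrization.

### 3.3 Censored Composite Likelihood Integration

At $\theta_0$, define
$$H_k=-E\nabla_\eta\psi_{ik},\qquad \mathbf i=(H_kZ_k)_{k=1}^K,\qquad \mathbf c=\operatorname{Var}\psi_i,\qquad A=\mathbf c^{-1}\mathbf i,\qquad J=\mathbf i^\top\mathbf c^{-1}\mathbf i .$$
For any matrix $A'$ with $A'^\top\mathbf i$ invertible, the Cauchy–Schwarz inequality bounds the sandwich covariance of the estimating function $A'^\top\psi_i$:
$$(A'^\top\mathbf i)^{-1}A'^\top\mathbf cA'(\mathbf i^\top A')^{-1}\succeq J^{-1}.\tag{1}$$
The limiting covariance in Theorem 3 of Hector and Reich has the form on the left. So does that of GMM applied to their scores with any weight matrix, including the optimal one. Our target is $J^{-1}$.

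### 3.4 Implementation: a One-Step Estimator

Choose levels $u(s)=v_1(s)<v_2(s)<v_3(s)$ as in (C2). Let $T_{ik}$ collect the indicators $1\{y_i(s)\le v_j(s)\}$ and $1\{y_i(s)=u(s),\,y_i(t)=u(t)\}$ over the sites and pairs of block $k$. Its mean $\tau_k(\eta_k)$ has a closed form.

Let $R=R_n\to\infty$ with $R_n=n^{o(1)}$, for example $R_n=\log n$. Put $N_k=\{l:r_{kl}\le R\}$, and let $[\cdot]$ clip every entry to $[-n^{1/8},n^{1/8}]$. Split the replicates into halves $I$ and $I'$.

1. The nodes return $\sum_{i\in I}T_{ik}$. The main node computes the pilot
$$\tilde\theta\in\arg\min_{\theta\in\Theta}\sum_{i\in I}\sum_k|T_{ik}-\tau_k(Z_k\theta)|^2,$$
with $\Theta$ as in (C2).
2. The nodes return $\psi_{ik}(\tilde\theta)$ for all $i$, and $\hat H_k=-|I|^{-1}\sum_{i\in I}[\nabla_\eta\psi_{ik}(\tilde\theta)]$.
3. Let $\hat{\mathbf i}=(\hat H_kZ_k)_k$ and $\hat{\mathbf c}_{kl}=|I|^{-1}\sum_{i\in I}[\psi_{ik}(\tilde\theta)][\psi_{il}(\tilde\theta)]^\top$. Let $\hat A_k$ be block $k$ of
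$$(\hat{\mathbf c}_{N_k}+R^{-1}\mathrm{Id})^{-1}\,\hat{\mathbf i}_{N_k},$$
where the subscript selects the blocks in $N_k$. Stack the $\hat A_k$ into $\hat A$.
4. For $i\in I'$, put $\tilde\theta_i=\tilde\theta$ and $\hat\varphi_i=(\hat A^\top\hat{\mathbf i})^{-1}\hat A^\top\psi_i(\tilde\theta)$, or zero if the inverse does not exist.
5. Do the same with $I$ and $I'$ exchanged, and report
$$\hat\theta=\frac1n\sum_{i=1}^n(\tilde\theta_i+\hat\varphi_i),\qquad \hat\Sigma=\frac1n\sum_{i=1}^n\hat\varphi_i\hat\varphi_i^\top .$$

The two halves are processed together, so there are two rounds of communication. Steps 3–5 take $O\{K(nR^2+R^6)\}$ operations, against $O(nK^2+K^3)$ for forming and inverting the full sample covariance.

**Theorem 2.** *Under (C1)–(C3), $\kappa Z^\top Z\preceq J\preceq CZ^\top Z$. As $n\to\infty$, along every sequence of designs with fixed $\epsilon$ and $p$,*
$$\sqrt n\,J^{1/2}(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nJ^{-1/2}A^\top\psi_i(\theta_0)+o_p(1)\ \overset d\to\ \mathcal N(0,\mathrm{Id}),\qquad J^{1/2}\hat\Sigma J^{1/2}\overset p\to\mathrm{Id}.\tag{2}$$
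*In particular, $K=K_n$ may be any sequence of positive integers.*

Wald confidence regions are therefore asymptotically valid uniformly over designs. When the eigenvalues of $Z^\top Z$ are of order $K$, the error is of order $(nK)^{-1/2}$. By (1), the asymptotic covariance never exceeds that of the meta-estimator.

Only the stacked matrix $Z$ needs full rank. This permits covariates that are constant within blocks, and spatially varying coefficients with finitely many basis functions in total.

## 4 Extensions

### 4.1 Semiparametric Efficiency

Let $\mathcal M$ consist of all laws of $(y_1,\dots,y_K)$ whose block marginals are $f_{Z_k\theta}$ for a common $\theta$. This is the model for inference that is robust to the dependence between blocks.

Let $\mathcal H$ be the direct sum over $k$ of the spaces of centred square-integrable functions of $y_k$. Define
$$(\mathcal Cg)_k=\sum_lE(g_l\mid y_k),\qquad \mathbf s_a=(S_k^\top Z_ka)_{k=1}^K,\qquad a^\top J_*a=\langle\mathbf s_a,\mathcal C^{-1}\mathbf s_a\rangle ,$$
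where $S_k$ is the score of block $k$ at $\theta_0$. Since $\langle g,\mathcal Cg\rangle=\operatorname{Var}\sum_kg_k$, Theorem 1 places the spectrum of $\mathcal C$ in $[\kappa,C]$.

Put $x_s=\xi_s^{-1}\log\{1+\xi_s(y(s)-\mu_s)/\sigma_s\}$, and let $x_s^u$ be its value at $y(s)=u(s)$. The *kernel of degree $M$* lists the nonconstant monomials of degree at most $M$ in the variables $t_s=\exp(x_s^u-x_s)\in(0,1]$ of a block, each minus its mean under $f_\eta$. Write $J_M$ for the corresponding matrix $J$.

**Theorem 3.** *Assume (C1)–(C3).*

*(a) For each fixed design, $J_*$ is the efficient information for $\theta$ in $\mathcal M$ at the Brown–Resnick law. Thus the limit law of every regular estimator is a convolution with $\mathcal N(0,J_*^{-1})$. The pairwise kernel has $J\preceq J_*$.*

*(b) For all large $M$, Theorem 2 holds for the kernel of degree $M$. Moreover $(1-e_M)J_*\preceq J_M\preceq J_*$, where $e_M\to0$ does not depend on the design.*

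*(c) There is a sequence $M_n\to\infty$, depending only on $\epsilon$, $p$ and $(R_n)$, such that the estimator of degree $M_n$ satisfies*
$$\sqrt n\,J_*^{1/2}(\hat\theta-\theta_0)\overset d\to\mathcal N(0,\mathrm{Id}),\qquad J_*^{1/2}\hat\Sigma J_*^{1/2}\overset p\to\mathrm{Id}$$
*along every sequence of designs.*

### 4.2 Replicate-Specific Covariates

Now let $\eta_{ik}=Z_{ik}\theta$, where the arrays $(Z_{ik})_k$ are independent and identically distributed over $i$ and independent of the Brown–Resnick fields. In step 1, return the $T_{ik}$ with their covariates and replace $Z_k$ by $Z_{ik}$. In the other steps, use the kernel $Z_{ik}^\top\psi(y_{ik};Z_{ik}\theta)$, with local parameter $\theta$ and the identity in place of $Z_k$. This is the score of Hector and Reich, and $J^{-1}$ is Hansen's bound for it.

**Theorem 4.** *Assume (C1), and (C2) with its bounds imposed at all possible covariate values. If $\|Z_{ik}\|\le1/\epsilon$ and $EZ_{ik}^\top Z_{ik}\succeq\epsilon\,\mathrm{Id}$ for all $k$, then the eigenvalues of $J$ are of order $K$, and (2) holds for every sequence $K_n$.*

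## 5 Discussion

The number of blocks places no limit on efficient distributed inference in this model. The proof of Theorem 2 uses the dependence between blocks only through Theorem 1, so it applies to any joint law with the same block marginals that satisfies those inequalities.

The results assume separated sites, blocks of bounded diameter, nonrandom thresholds, a fixed number of parameters, and a model that is exact above the thresholds. The bound $J_*$ belongs to $\mathcal M$ and may be smaller than the Fisher information of the full likelihood. The sequence $M_n$ is not explicit, and high degrees are costly in large blocks, so the pairwise version is the one intended for computation. We have not studied finite-sample performance.

## A Appendices

### A.1 Conditions for asymptotic results

Fix $\epsilon\in(0,1/4)$.

**(C1)** Distinct sites are at least $\epsilon$ apart. Each block has at least two sites and diameter at most $1/\epsilon$.

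**(C2)** The true value lies in the set $\Theta$ of those $\theta$ for which, at all sites,
$$\alpha\in[\epsilon,2-\epsilon],\qquad \phi,\sigma(s)\in[\epsilon,1/\epsilon],\qquad \xi(s)\in[-1/2+\epsilon,1/\epsilon],$$
and $Y(s)$ has probability at least $\epsilon$ in each of the four intervals cut by $v_1(s),v_2(s),v_3(s)$.

**(C3)** The matrix $Z$ has rank $p$.

By (C1), $d_k\le C$ and $\#\{l:r_{kl}\le r\}\le C(1+r)^2$. We repeatedly use the Schur test: if every row and column of a block matrix has blocks whose norms sum to at most $b$, then its operator norm is at most $b$.

### A.2 Proof of Theorem 1

*Two Gaussian bounds.* These follow the Fourier argument for local nondeterminism (Pitt, 1978). If $\sum_sa_s=0$, then
$$v(a):=\operatorname{Var}\sum_sa_sW(s)=c_{\alpha,\phi}\int\Big|\sum_sa_se^{\mathrm i\omega^\top s}\Big|^2|\omega|^{-2-\alpha}d\omega,\qquad c_{\alpha,\phi}\ge\kappa .$$
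For smooth, compactly supported $h$, Fourier inversion and Cauchy–Schwarz give
$$\Big\{\sum_sa_sh(s)\Big\}^2\le C\,v(a)\int|\hat h(\omega)|^2|\omega|^{2+\alpha}d\omega .$$
First take $h$ to be a sum of disjoint translates of one bump, scaled so that $h(s)=a_s$. The integral is at most $C\|h\|_{H^2}^2\le C|a|^2$. Hence, for a constant $\varsigma>0$,
$$v(a)\ge\varsigma^2|a|^2.\tag{3}$$
Next, for $r_{kl}\ge4/\epsilon$, dilate a fixed bump by $r_{kl}$ so that it equals one on $\mathcal D_k$ and zero on $\mathcal D_l$. The integral is at most $Cr_{kl}^{-\alpha}$. Therefore, if $\mathcal G$ is generated by the increments of $W$ within these two blocks,
$$v_{kl}:=\operatorname{Var}\{W(s_k)-W(s_l)\mid\mathcal G\}\ge\kappa r_{kl}^\alpha.\tag{4}$$

*A Poisson contraction.* Let $\{(a_j,b_j)\}$ be a Poisson process whose intensity $\Lambda$ has $\sigma$-finite marginals. Suppose that $|\int h(a)h'(b)\,d\Lambda|\le\rho\|h\|_2\|h'\|_2$ for all $h,h'$, with $\rho\le1$. Then square-integrable functionals $F$ of $\{a_j\}$ and $F'$ of $\{b_j\}$ have correlation at most $\rho$.

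This is the standard contraction of second quantization. Indeed, Last and Penrose (2011, Theorem 1.1) show that
$$\operatorname{Cov}(F,F')=\sum_{q\ge1}\frac1{q!}\langle ED^qF,ED^qF'\rangle_{L^2(\Lambda^q)},$$
where $D^q$ is the $q$-fold add-one-point difference. The first kernel depends only on the $a$-coordinates and the second only on the $b$-coordinates. The $q$th tensor power of the bilinear form has norm at most $\rho^q\le\rho$. Cauchy–Schwarz and the same identity for the variances give the claim.

*Lower bound.* By (3), we may take $W=W'+\varsigma N$ on $\mathcal D$ without changing $\gamma$. Here $W'$ is Gaussian and $N$ is an independent standard normal vector. Given $\mathcal F=\sigma\{(\varrho_j,W_j')_j\}$, the variables $X(s)$ are independent.

Fix $k$, and let $\bar N_j$ be the mean of $N_j$ over $\mathcal D_k$. On this block write
$$\varrho_jU_j=\zeta_ja_j,\qquad \zeta_j=\exp\{\varsigma\bar N_j-\varsigma^2/(2d_k)\}.$$
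The $\zeta_j$ are independent marks of mean one. They are independent of the $\sigma$-field $\mathcal F_k\supset\mathcal F$ generated by $\mathcal F$ and the $a_j$.

The intensity $\Lambda'$ of $\{a_j\}$ is homogeneous of order $-1$, so $\int h'(\zeta a)^2d\Lambda'=\zeta\int h'^2d\Lambda'$. Thus $\{\zeta_ja_j\}$ also has intensity $\Lambda'$, and the contraction applies to $(a_j,\zeta_ja_j)$ with $\rho=E\zeta^{1/2}=e^{-\varsigma^2/(8d_k)}$. Applying it to $E(g_k\mid\mathcal F_k)$ and $g_k$ gives $\operatorname{Var}E(g_k\mid\mathcal F_k)\le\rho^2\operatorname{Var}g_k$. Consequently
$$E\operatorname{Var}(g_k\mid\mathcal F)\ge\{1-e^{-\varsigma^2/(4d_k)}\}\operatorname{Var}g_k.\tag{5}$$
Conditional independence gives $\operatorname{Var}\sum_kg_k\ge\sum_kE\operatorname{Var}(g_k\mid\mathcal F)$, which proves the lower bound.

*Correlation and upper bound.* Let $U_{(k)}$ be $U$ restricted to block $k$. For functions $h$ on block $k$ and $h'$ on block $l$, put $\bar h^2=\int h\{rU_{(k)}/U(s_k)\}^2r^{-2}dr$ and define $\bar h'$ likewise. Both are $\mathcal G$-measurable. Cauchy–Schwarz in $r$ gives
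$$\Big|E\int h(rU_{(k)})h'(rU_{(l)})r^{-2}dr\Big|\le E\big[\{U(s_k)U(s_l)\}^{1/2}\bar h\bar h'\big].$$
The lognormal moment formula gives
$$E[\{U(s_k)U(s_l)\}^{1/2}\mid\mathcal G]=e^{-v_{kl}/8}\big[E\{U(s_k)\mid\mathcal G\}\,E\{U(s_l)\mid\mathcal G\}\big]^{1/2}.$$
Since $\|h\|_2^2=E\{U(s_k)\bar h^2\}$, the contraction applies with $\rho=e^{-v_{kl}/8}$. Now (4) gives the correlation bound, and the Schur test gives the upper bound.

*Fourth moment.* Dombry and Eyi-Minko (2012, Corollary 2.2) bound the $\beta$-mixing coefficient of two disjoint finite sets by four times the sum, over pairs, of two minus the extremal coefficient. Here each summand is $2\{1-\Phi(\sqrt{\gamma_{st}/2})\}\le e^{-\gamma_{st}/4}$.

Four representative sites of diameter $r$ split into two groups at least $r/3$ apart, and a joint cumulant vanishes when the groups are independent. Hence
$$|\operatorname{cum}(g_{k_1},\dots,g_{k_4})|\le Ce^{-\kappa r^\epsilon}\prod_j\|g_{k_j}\|_\infty .$$
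Summing bounds the fourth cumulant of $\sum_kg_k$ by $C\sum_k\|g_k\|_\infty^4$. The variance bound finishes the proof. ∎

### A.3 The local model

Translate each site so that $u(s)=0$; this only adds a known offset to $\eta_k$. For each of the finitely many block sizes, the local parameters allowed by (C1) and (C2) then form a compact set $\mathcal E$. The levels $v_j$ also range over a compact set.

By (3), there is an open neighbourhood $\mathcal E^+$ of $\mathcal E$ with compact closure on which the increments of $W$ have nonsingular covariance, $\xi_s>-1/2+\epsilon/2$, and $|x_s^u|\le C$. Put $b=1/2-\epsilon/8$ and
$$B(y;\eta)=\exp\big(b\max_s|x_s|\big),$$
with $B=\infty$ outside the support. Each $\log X(s)$ is Gumbel, so $E_\eta B^{2+\delta}\le C$ for some $\delta\in(0,1]$. The role of the shape $-1/2$ is familiar from the univariate case (Smith, 1985; Bücher and Segers, 2017).

**Lemma 1.** *The following hold on $\mathcal E^+$.*

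*(a) For $j=1,2,3$, $|\nabla_\eta^jx|+|\nabla_\eta^j\log f_\eta|\le CB^j$. The same holds for the marginal densities.*

*(b) If $B(y;\eta)|h|\le\kappa$ and the segment from $\eta$ to $\eta+h$ lies in $\mathcal E^+$, then $B(y;\cdot)$ stays within a factor $e$ of $B(y;\eta)$ on that segment.*

*Proof.* From $y=\mu+\sigma\int_0^xe^{\xi t}dt$, the gradient of $x$ in $(\mu,\log\sigma,\xi)$ is
$$-\Big(\sigma^{-1}e^{-\xi x},\ \int_0^xe^{-\xi t}dt,\ \int_0^x(x-t)e^{-\xi t}dt\Big).$$
For $x\ge-C$, this function and its partial derivatives of order at most two are $O(e^{b'|x|})$, where $b'=1/2-\epsilon/4<b$. Hence $|\nabla^jx_s|\le Ce^{jb'|x_s|}$. While $x_s$ is within one of its starting value, its speed along the segment is at most $CB|h|<1$. This proves (b).

Let $e^{-V}$ be the distribution function of $\log X$ on the block, and let $\mathcal A$ be the set of sites exceeding their thresholds. Differentiation gives, as in Wadsworth and Tawn (2014),
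$$f_\eta(y)=e^{-V(x)}\Big\{\sum_{\pi}\prod_{\mathcal B\in\pi}V_{\mathcal B}(x)\Big\}\prod_{s\in\mathcal A}\sigma_s^{-1}e^{-\xi_sx_s},\tag{6}$$
where $\pi$ runs over the partitions of $\mathcal A$. For any $s\in\mathcal B$,
$$V_{\mathcal B}(x)=-\partial_{\mathcal B}V(x)=e^{-x_s}\int_{w\le0}q\{(x_t+w_t-x_s)_{t\ne s}\}\,dw .$$
The integration is over coordinates outside $\mathcal B$, with $w=0$ on $\mathcal B$. The function $q$ is the normal density with mean $(-\gamma_{st})_t$ and covariance $(\gamma_{st}+\gamma_{st'}-\gamma_{tt'})_{t,t'}$.

Differentiating in $(x,\gamma)$ multiplies the integrand by a polynomial in $(x,w)$. The integral is at least $\kappa e^{-C|x|^2}$. For large $C'$, the region $|w|>C'(1+|x|)$ contributes at most a constant multiple of this amount, even with the polynomial factor. So each derivative of $V_{\mathcal B}$ is bounded by $V_{\mathcal B}$ times a polynomial in $|x|$.

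Also $V_{\mathcal B}\le C$, and $V=\sum_sV_{\{s\}}$ by homogeneity. All terms of (6) are positive, so the derivatives of its logarithm, with $x$ treated as a separate variable, grow polynomially in $|x|$. The chain rule and $b'<b$ give (a). ∎

**Lemma 2.** *For local parameters allowed by (C2), $|\tau_k(\eta)-\tau_k(\eta')|\ge\kappa|\eta-\eta'|$ and $\nabla\tau_k^\top\nabla\tau_k\succeq\kappa\,\mathrm{Id}$.*

*Proof.* The three marginal probabilities at a site determine the Gumbel quantiles $x^{(1)}<x^{(2)}<x^{(3)}$, and
$$\frac{v_3-v_2}{v_2-v_1}=\int_{x^{(2)}}^{x^{(3)}}e^{\xi t}dt\Big/\int_{x^{(1)}}^{x^{(2)}}e^{\xi t}dt .$$
The logarithm of the right side has positive derivative in $\xi$. This determines $\xi$ smoothly, and then $\sigma$ and $\mu$. For a pair, with $a=\sqrt{2\gamma_{st}}$,
$$\partial V/\partial a=e^{-x_s}\Phi'\{a/2+(x_t-x_s)/a\}>0,$$
which determines $\gamma_{st}$ smoothly. So $\tau_k$ and its derivative are injective. Compactness makes the bounds uniform. ∎

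Call a kernel *regular* if it satisfies the following, with $H=-E_\eta\nabla\psi$:

- **(R1)** On $\mathcal E^+$, $E_\eta\psi=0$ and $|\nabla^j\psi|\le CB^{j+1}$ for $j=0,1,2$.
- **(R2)** On $\mathcal E$, $\operatorname{Var}\psi\succeq\kappa\,\mathrm{Id}$ and $H^\top H\succeq\kappa\,\mathrm{Id}$.

**Lemma 3.** *The family $f_\eta$ is differentiable in quadratic mean with score $S$, and $\operatorname{Var}S\succeq\kappa\,\mathrm{Id}$ on $\mathcal E$. Every kernel satisfying (R1) has $H=E(\psi S^\top)$. The pairwise kernel is regular.*

*Proof.* For small $h$, let $G=\{B(y;\eta)|h|\le\kappa\}$. Lemma 1(b), applied from $\eta+h$, shows that $B(y;\eta+h)|h|>\kappa/e$ on $G^c$. Therefore
$$E_{\eta'}\{B(y;\eta')^j;G^c\}=O(|h|^{2+\delta-j})\qquad(j=0,1,2;\ \eta'=\eta,\eta+h).$$
Also $E_\eta(B^j;G)=O(|h|^{2+\delta-j})$ for $j=3,4$. On $G$, Taylor's theorem gives
$$(f_{\eta+h}/f_\eta)^a=1+a\,h^\top S+O(B^2|h|^2)\qquad(a=1/2,\,1).$$
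The case $a=1/2$ proves differentiability in quadratic mean, so $ES=0$. The case $a=1$ gives
$$0=E_{\eta+h}\psi(y;\eta+h)=E_\eta(\nabla\psi+\psi S^\top)h+O(|h|^{1+\delta}),$$
which proves the identity for $H$.

Since $T$ is bounded, $\nabla\tau=E(TS^\top)$. Lemma 2 and Cauchy–Schwarz then bound the Fisher information from below, for a block and for each pair.

The pairwise kernel satisfies (R1) by Lemma 1. Its matrix $H$ is the sum of the pairwise information matrices, and every coordinate of $\eta$ occurs in some pair. Hence $H\succeq\kappa\,\mathrm{Id}$. Finally, $a^\top Ha\le\|a^\top\psi\|_2\|a^\top S\|_2$ gives the variance bound. ∎

### A.4 The pilot estimator

**Lemma 4.** *Allow the design matrices $Z_{ik}$ to be nonrandom and depend on $i$. Suppose that $\|a\|_I^2=\sum_{i\in I}\sum_k|Z_{ik}a|^2$ defines a norm. Then $P(\|\tilde\theta-\theta_0\|_I>D)\le C/D$ for all $D>0$.*

*Proof.* Using a smooth cutoff, extend each $\tau_k$ from the allowed parameters to the whole space, with uniformly bounded derivatives up to order $p$. Let $\eta_{ik}$ be the true local parameters, put $e_{ik}=T_{ik}-\tau_k(\eta_{ik})$, and define
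$$G(a)=\sum_{i,k}e_{ik}^\top\{\tau_k(\eta_{ik}+Z_{ik}a)-\tau_k(\eta_{ik})\}.$$
By minimality and Lemma 2, $\tilde a=\tilde\theta-\theta_0$ satisfies $\kappa\|\tilde a\|_I^2\le G(\tilde a)$. Compactness of $\mathcal E$ gives $\max_{i,k}|Z_{ik}\tilde a|\le C_0$ for a constant $C_0$.

The set $\mathcal K_r=\{a:\|a\|_I\le r,\ \max_{i,k}|Z_{ik}a|\le C_0\}$ is a symmetric convex body. John's theorem gives a matrix $Q$ with $\mathcal K_r\subset Q\mathbb B\subset\sqrt p\,\mathcal K_r$, where $\mathbb B$ is the unit ball. Thus $\|Z_{ik}Q\|\le C$ and $\sum_{i,k}\|Z_{ik}Q\|^2\le Cr^2$.

By Theorem 1 and independence over $i$, the function $t\mapsto G(Qt)$ and its derivatives up to order $p$ have second moments at most $Cr^2$ on $\mathbb B$. The Sobolev embedding $H^p(\mathbb B)\subset L^\infty(\mathbb B)$ gives $E\sup_{\mathcal K_r}|G|\le Cr$. Markov's inequality then gives $P(r/2<\|\tilde a\|_I\le r)\le C/r$. Sum over $r=2^jD$, $j\ge1$. ∎

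### A.5 Proof of Theorem 2

The proof applies to any regular kernel. Theorem 1, (R1) and (R2) give
$$\kappa\,\mathrm{Id}\preceq\mathbf c\preceq C\,\mathrm{Id},\qquad \|\mathbf c_{kl}\|\le Ce^{-\kappa r_{kl}^\epsilon},\tag{7}$$
and hence the bounds on $J$.

The procedure is equivariant under linear reparametrization, so assume $Z^\top Z=\mathrm{Id}$. With $z_k=\|Z_k\|_F$ we have $\sum_kz_k^2=p$ and $\|A\|_F\le C$. Quantities without an argument are evaluated at $\theta_0$.

*Step 1: the optimal weights are local.* We use the conjugation argument of Combes and Thomas (1973). Put $\mathbf c'=\mathbf c+R^{-1}\mathrm{Id}$ and $A^\circ=\mathbf c'^{-1}\mathbf i$, so that $\|A^\circ-A\|_F\le C/R$.

Fix $k$, write $N=N_k$, and let $\Omega$ be block diagonal with scalar blocks $(1+tr_{kl})^3$, where $0<t\le1$. Block $(l,l')$ of $\Omega\mathbf c'\Omega^{-1}-\mathbf c'$ has norm at most $\{(1+tr_{ll'})^3-1\}\|\mathbf c_{ll'}\|$. By (7) and the Schur test, this matrix and its principal submatrices have norm at most $Ct$.

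For a small constant $t$, it follows that $\|\Omega_N\mathbf c_N'^{-1}\Omega_N^{-1}\|\le C$, and so $\|\Omega\,\mathbf c'_{\cdot N}\mathbf c_N'^{-1}\Omega_N^{-1}\|\le C$. Reading off column $k$ and transposing gives
$$\|(\mathbf c_N'^{-1}\mathbf c'_{N\cdot})_{kl}\|\le C(1+r_{kl})^{-3}.$$
Let $A_k^R$ be block $k$ of $\mathbf c_N'^{-1}\mathbf i_N$. Since $\mathbf i_N=\mathbf c'_{N\cdot}A^\circ$,
$$A_k^R-A_k^\circ=\sum_{l\notin N_k}(\mathbf c_N'^{-1}\mathbf c'_{N\cdot})_{kl}A_l^\circ .$$
Now $\sum_{l\notin N_k}(1+r_{kl})^{-3}\le C/R$, so the Schur test gives $\|A^R-A\|_F\le C/R$.

*Step 2: expansions that hold in all blocks.* Fix $D$; constants may now depend on it. Let $B_{ik}=B(y_{ik};Z_k\theta_0)$ and
$$G_n=\Big\{|\tilde\theta-\theta_0|\le Dn^{-1/2},\ \max_{i,k}B_{ik}z_k\le n^{1/2-\delta/8}\Big\}.$$
The second condition fails with probability at most
$$Cn\cdot n^{-(1/2-\delta/8)(2+\delta)}\sum_kz_k^{2+\delta}\le Cn^{-\delta/8}.$$
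By Lemma 4, $\limsup P(G_n^c)$ is arbitrarily small for large $D$. It therefore suffices to work on $G_n$.

There $h_k=Z_k(\tilde\theta-\theta_0)$ satisfies $|h_k|\le Cz_kn^{-1/2}$ and $B_{ik}|h_k|\le Cn^{-\delta/8}$. For large $n$, Lemma 1(b) and (R1) give, for all $i$ and $k$,
$$|\nabla^j\psi_{ik}(\tilde\theta)-\nabla^j\psi_{ik}|\le CB_{ik}^{j+2}z_kn^{-1/2}\qquad(j=0,1),\tag{8}$$
$$|\psi_{ik}(\tilde\theta)-\psi_{ik}-\nabla\psi_{ik}h_k|\le CB_{ik}^2z_kn^{-1/2-\delta/8}.\tag{9}$$

*Step 3: the estimated weights.* Let $L=n^{1/8}$. If computed at $\theta_0$, the matrices $\hat{\mathbf c}_{kl}$ and $\hat H_k$ would have bias $O(L^{-\delta/2})$ and variance $O(L^4/n)$.

By (8) and clipping, moving to $\tilde\theta$ changes $[\psi_{ik}]$ by at most
$$C\min(L,B_{ik}^2n^{-1/2})\le CL^{1/2}n^{-1/4}B_{ik},$$
and changes $[\nabla\psi_{ik}]$ by at most
$$C\min(L,B_{ik}^3n^{-1/2})\le CL^{2/3}n^{-1/6}B_{ik}.$$
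Consequently, uniformly in $k$ and $l$,
$$E\big(\|\hat{\mathbf c}_{kl}-\mathbf c_{kl}\|^2+\|\hat H_k-H_k\|^2;\,G_n\big)\le Cn^{-\delta/8}.$$
In particular $\|\hat{\mathbf i}-\mathbf i\|_F=o_p(1)$. Since $\hat{\mathbf c}_N\succeq0$, the resolvent identity gives
$$\|\hat A_k-A_k^R\|_F\le CR\big(\|\hat{\mathbf i}_N-\mathbf i_N\|_F+\|\hat{\mathbf c}_N-\mathbf c_N\|\,\|\mathbf i_N\|_F\big).$$
Using $|N_k|\le CR^2$,
$$E(\|\hat A-A^R\|_F^2;G_n)\le CR^6n^{-\delta/8}\sum_k\sum_{l\in N_k}z_l^2\le CR^8n^{-\delta/8}\to0 .$$
With Step 1, this gives $\|\hat A-A\|_F=o_p(1)$ and $\hat A^\top\hat{\mathbf i}=J+o_p(1)$.

*Step 4: linearization.* Let bars denote averages over $I'$. By (9),
$$\hat A^\top\bar\psi(\tilde\theta)=A^\top\bar\psi-\hat A^\top\mathbf i\,(\tilde\theta-\theta_0)+(\hat A-A)^\top\bar\psi+\Delta,$$
where
$$\sqrt n\,|\Delta|\le C\sum_k\|\hat A_k\|\,z_k\big(\|\overline{\nabla\psi_k}+H_k\|+n^{-\delta/8}\,\overline{B_k^2}\big).$$
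Condition on the half $I$. The bracket has expectation $o(1)$ uniformly in $k$, by the truncation used in Step 3. Also $\sum_k\|\hat A_k\|z_k\le\sqrt p\,\|\hat A\|_F=O_p(1)$. Hence $\sqrt n\,\Delta=o_p(1)$.

By (7), $\sqrt n(\hat A-A)^\top\bar\psi$ has conditional second moment at most $C\|\hat A-A\|_F^2=o_p(1)$. Therefore
$$\tilde\theta+\bar{\hat\varphi}-\theta_0=J^{-1}A^\top\bar\psi+o_p(n^{-1/2}).$$
Averaging the two halves gives the expansion in (2).

*Step 5: normality.* We have $\operatorname{Var}(A^\top\psi_i)=J$. For a fixed level $m$, split each $\psi_{ik}$ into its centred truncation at $m$ and a remainder. By Theorem 1 and $\|A\|_F\le C$, the first part of $A^\top\psi_i$ has fourth moment at most $Cm^4$. The second has second moment at most $Cm^{-\delta}$. So $|A^\top\psi_i|^2$ is uniformly integrable over all designs. Lindeberg's theorem gives the normal limit, and $n^{-1}\sum_iA^\top\psi_i\psi_i^\top A=J+o_p(1)$.

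*Step 6: the covariance estimator.* For $i\in I'$, (8) gives
$$|\hat A^\top\psi_i(\tilde\theta)-A^\top\psi_i|\le|(\hat A-A)^\top\psi_i|+Cn^{-1/2}Q_i,\qquad Q_i=\sum_k\|\hat A_k\|z_kB_{ik}^2 .$$
The first term has conditional second moment $o_p(1)$. By Minkowski's inequality, $Q_i$ has conditional $L^{1+\delta/2}$ norm at most $C\|\hat A\|_F$. Thus $\max_iQ_i=o_p(n)$ and $\sum_iQ_i=O_p(n)$, so $n^{-2}\sum_iQ_i^2=o_p(1)$. The left side therefore has empirical mean square $o_p(1)$, and Step 5 gives $\hat\Sigma=J^{-1}+o_p(1)$. ∎

### A.6 Proof of Theorem 3

Keep $Z^\top Z=\mathrm{Id}$. Let $\Pi_M$ be the blockwise orthogonal projection onto centred polynomials in $(t_s)$ of degree at most $M$.

*Two uniform approximations.* By (6) and Scheffé's lemma, the law of $(t_s)$ on one or two blocks is continuous in total variation as a function of $(\gamma,x^u)$. We use Dini's theorem in this form: upper semicontinuous functions that decrease to zero on a compact set do so uniformly.

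First, the score $S$, as a function of $(t_s)$, is pointwise continuous in $\eta$ and has bounded moments of order $2+\delta$. Hence $E_\eta|S-P|^2$ is continuous in $\eta$ for each vector $P$ of polynomials. Its infimum over degree at most $M$ is upper semicontinuous. It decreases to zero because polynomials are dense in $L^2$ of any probability measure on a cube. So
$$\sup_{\mathcal E}\|(\mathrm{Id}-\Pi_M)S\|_2\to0.\tag{10}$$

Second, let $g$ be a monomial on block $l\ne k$. The squared error in approximating $E(g\mid y_k)$ by a polynomial of degree at most $M'$ is
$$\inf_{\deg P\le M'}E(g-P)^2-\inf_{0\le h\le1}E(g-h)^2,$$
where $P$ and $h$ are functions of $(t_s)_{s\in\mathcal D_k}$. The first infimum is upper semicontinuous in the parameters and the second is continuous. Pairs of blocks with $r_{kl}\le r$ form compact families. So the error tends to zero uniformly over such pairs.

Nonconstant monomials of degree at most $M$ have a continuous, nonsingular covariance matrix, because (6) is positive. Its eigenvalues are therefore bounded below on $\mathcal E$. The correlation bound in Theorem 1 and the Schur test control the pairs with $r_{kl}>r$. Letting $M'$ and then $r$ grow shows that, for each $M$,
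$$\|(\mathrm{Id}-\Pi_{M'})\,\mathcal C\,\Pi_M\|\to0\quad(M'\to\infty),\ \text{uniformly over designs}.\tag{11}$$

*Part (b).* Constants here may depend on $M$ when they refer to the kernel. The mean of a monomial is a finite sum of integrals over the sites that occur in it. Substitute $x=x^u+w$. By the proof of Lemma 1, the integrands and their derivatives in $(\gamma,x^u)$ are bounded by $e^{-\sum_sw_s}$ times a polynomial. So the mean has bounded derivatives, and (R1) follows from Lemma 1(a).

The variance bound in (R2) was shown above. By Lemma 3 and (10), for large $M$,
$$H^\top(\operatorname{Var}\psi)^{-1}H=\operatorname{Var}(\Pi_MS)\succeq\kappa\,\mathrm{Id}.$$
The kernel is thus regular, and Appendix A.5 applies.

Let $|a|=1$ and $g^*=\mathcal C^{-1}\mathbf s_a$. For any regular kernel, the identity $H=E(\psi S^\top)$ shows that $a^\top Ja$ is the maximum, over $g$ in the blockwise span of the kernel, of
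$$2\langle g,\mathbf s_a\rangle-\langle g,\mathcal Cg\rangle=a^\top J_*a-\langle g-g^*,\mathcal C(g-g^*)\rangle.\tag{12}$$
Hence $J\preceq J_*$, and $a^\top(J_*-J_M)a\le C\|(\mathrm{Id}-\Pi_M)g^*\|^2$ with $C$ free of $M$.

By (10), $(\mathrm{Id}-\Pi_M)\mathbf s_a\to0$ uniformly. For any $g$,
$$\|(\mathrm{Id}-\Pi_{M'})\mathcal Cg\|\le\|(\mathrm{Id}-\Pi_{M'})\mathcal C\Pi_M\|\,\|g\|+C\|(\mathrm{Id}-\Pi_M)g\| .$$
Induction with (11) gives $(\mathrm{Id}-\Pi_M)\mathcal C^j\mathbf s_a\to0$ uniformly, for each $j$. The spectrum of $\mathcal C$ lies in $[\kappa,C]$, so polynomials in $\mathcal C$ that do not depend on the design approximate $\mathcal C^{-1}$ in norm. Thus $(\mathrm{Id}-\Pi_M)g^*\to0$ uniformly. Since $J_*\succeq\kappa\,\mathrm{Id}$, part (b) follows.

*Part (c).* For each large $M$, (2) holds along every sequence of designs. So the bounded Lipschitz distances to the limits in (2) tend to zero uniformly over designs. Choose $M_n\to\infty$ slowly enough that this remains true along $M_n$. Part (b) then allows $J_{M_n}$ to be replaced by $J_*$.

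*Part (a).* Fix the design, and let $f_\theta$ be the density of the whole censored vector with respect to the product dominating measure $\nu$. Lemma 3, applied to $\mathcal D$ as a single block with design-dependent constants, provides a score $S_{\mathcal D}$. It satisfies $E(a^\top S_{\mathcal D}\mid y_k)=(\mathbf s_a)_k$.

A *box* is a product of intervals $[u(s),b(s)]$ with each $b(s)$ below the upper endpoint. On a box, $f_\theta$ is bounded above and away from zero for $\theta$ near $\theta_0$. Let $w$ be bounded and supported in a box, with all block marginals zero with respect to $\nu$. For small $t$, the density $f_{\theta_0+ta}+tw$ lies in $\mathcal M$. This path is differentiable in quadratic mean with score $a^\top S_{\mathcal D}+w/f_{\theta_0}$.

The nuisance scores $w/f_{\theta_0}$ are orthogonal to $\mathcal V=\{\sum_kg_k:g\in\mathcal H\}$, which is closed by Theorem 1. Conversely, let a centred $F\in L^2$ be orthogonal to all of them. On each box, the $\nu$-orthogonal projection away from the block-additive functions maps bounded functions to admissible $w$. So $F$ is block-additive on each box. The components are unique up to constants, so globally $F=\sum_kg_k$ with measurable $g_k$.

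These $g_k$ are independent given $\mathcal F$, so $E\operatorname{Var}(g_k\mid\mathcal F)\le\operatorname{Var}F$. Clipping does not increase conditional variance. By (5), the clipped versions of $g_k$ therefore have bounded variances. Fatou's lemma, applied to the difference of two independent copies, gives $g_k\in L^2$. Thus $F\in\mathcal V$, and the nuisance scores are dense in $\mathcal V^\perp$.

The efficient score in direction $a$ is consequently the projection of $a^\top S_{\mathcal D}$ onto $\mathcal V$. This projection is $\sum_kg_k^*$, with variance $a^\top J_*a$. The convolution statement follows from van der Vaart (1998, Lemma 25.25 and Theorem 25.20): when the tangent set is linear and the efficient information is nonsingular, the limit law of a regular estimator has the normal law with inverse efficient information as a convolution factor.

Finally, (12) shows that the influence function in (2) converges in $L^2$ to the efficient one as $M\to\infty$. The estimator in (c) is therefore itself regular at each fixed design. ∎

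### A.7 Proof of Theorem 4

Given the covariates, the kernels are centred and Theorem 1 applies. Taking expectations gives (7), because
$$\operatorname{Var}\sum_ka_k^\top Z_{ik}^\top\psi_{ik}\ge\kappa\sum_kE|Z_{ik}a_k|^2\ge\kappa\epsilon\sum_k|a_k|^2 .$$
The sensitivity of block $k$ is $E\{Z_{ik}^\top H(\eta_{ik})Z_{ik}\}\succeq\kappa\,\mathrm{Id}$. Since $Z_{ik}$ is bounded, (R1) and Lemma 1(b) hold for the new kernel with the same envelope.

The matrix $(|I|K)^{-1}\sum_{i\in I}\sum_kZ_{ik}^\top Z_{ik}$ is an average of $|I|$ independent bounded matrices. It exceeds $(\epsilon/2)\mathrm{Id}$ with probability tending to one. Lemma 4, applied conditionally on the covariates, then gives $\tilde\theta-\theta_0=O_p\{(nK)^{-1/2}\}$.

Steps 1–6 of Appendix A.5 now apply, with the truncations in Step 5 centred conditionally on the covariates. ∎
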